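\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\RWp}{\mathsf{W}_p^{\eps}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

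\begin{document}

\title{Short Proofs for Robust Estimation\\ under the Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nietert, Cummings, and Goldfeld bounded the minimax Wasserstein risk of learning a distribution from $n$ samples, $\eps n$ of which may be replaced by an adversary. Their upper bound is attained by minimum distance estimation (MDE) under partial optimal transport (POT). We give a short proof of this theorem in its full generality, with explicit constants. The upper bound comes from restricting two transport plans to a common part of the data and needs no structure theory for POT. The lower bound is a two-point argument. We also reprove the two theorems that accompany it: the sharp population-limit rates, and the sup-norm penalized dual for POT together with the existence and structure of its maximizers. The dual follows from classical Kantorovich duality and one supporting line of a convex function of a real variable.
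\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be drawn independently from an unknown law $\mu$ on a metric space $(\cX,\sd)$, with empirical measure $\hat\mu_n$. An adversary inspects these points and replaces at most $\eps n$ of them. From the empirical measure $\tilde\mu_n$ of the result, we wish to estimate $\mu$ in the $p$-Wasserstein distance
\[
\Wp(\mu,\nu) := \inf_{\pi\in\Pi(\mu,\nu)} \|\sd\|_{L^p(\pi)},
\]
where $\Pi(\mu,\nu)$ denotes the couplings of $\mu$ and $\nu$. One distant outlier is enough to make $\tilde\mu_n$ useless for this purpose. \citet{ncg2023}, henceforth NCG, therefore project $\tilde\mu_n$ onto a family $\cG\ni\mu$ under the partial distance $\RWp$, which may leave mass $\eps$ untransported. Their main statistical theorem bounds the risk of this estimator by the resilience parameter of $\cG$ plus $\E[\Wp(\hat\mu_n,\mu)]$, up to a constant, and pairs this with a minimax lower bound.

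\subsection{Our Contributions}

We give a simpler proof of that theorem, stated here as Theorem~\ref{thm:finite}, and of the two theorems that precede it in NCG. The numbering agrees with theirs. No hypothesis is added and none of their lemmas is used.

\paragraph{Finite-sample risk (Theorem~\ref{thm:finite}).}
NCG first show that POT is equivalent to optimal transport (OT) after a total variation (TV) perturbation. From this they derive an approximate triangle inequality, apply it twice to control the error in $\Wp^{2\eps}$, and return to $\Wp$ through a modulus of continuity. We work instead with one measure: the part of the data that is both uncorrupted and transported by the estimator. After normalization it is close in $\Wp$ to the truth and to the estimate, and the upper bound follows. For the lower bound, NCG turn an $n$-sample estimator into a population-limit estimator by simulation and a majority argument. We replace this construction by a two-point comparison. The entire proof is in Sections~\ref{prf:error} and~\ref{prf:finite}.

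\paragraph{Population-limit rates (Theorem~\ref{thm:population}).}
The required resilience bound follows from a moment bound in one display, without the reduction to mean resilience used by NCG.

\paragraph{Duality (Theorem~\ref{thm:dual}).}
The saving is largest here. The original proof uses a mass-addition form of POT, envelope bounds on its minimizers, an augmented space, and a relaxed dual problem handled by weak compactness in $L^2$. We need none of these. An ordinary Kantorovich potential for a suitably truncated cost is already a maximizer of the penalized dual, so strong duality and attainment are proved together.

\medskip
Section~\ref{sec:prelims} fixes notation and lists the classical OT results that we use. Sections~\ref{sec:structure} and~\ref{sec:robust} state the theorems, and Section~\ref{sec:proofs} proves them.

\subsection{Related Work}

The analysis of MDE through a modulus of continuity goes back to \citet{donoho1988}. \citet{steinhardt2018} introduced resilience, along with the idea of comparing two resilient objects through their overlap, and \citet{zhu2022} extended both to general losses. Common trimmings of two laws appear in \citet{alvarez2012}. The closest antecedent of our upper bound is \citet{raghvendra2024}, who prove a triangle inequality for partial distances by restricting two plans to their shared mass. Substituting their argument into NCG already avoids the TV reformulation. We borrow the same restriction step but apply it to the estimator directly, so that the partial triangle inequality, the distance $\Wp^{2\eps}$, and its modulus drop out as well.

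Two-point lower bounds under contamination are standard \citep{donoho1988,chen2018}, as is simulating a TV perturbation by replacing samples \citep{diakonikolas2016}. Our observation is only that they give NCG's lower bound for arbitrary $\cG$ and $n$. Among later works, \citet{nietert2024} obtain an efficient estimator under $\mathsf{W}_1$ for bounded covariance. \citet{xu2026} study a sample selection method under a restricted contamination model, again using a majority argument for the lower bound.

The ingredients of our duality proof also have precedents. \citet{caffarelli2010} attach a Lagrange multiplier to the transported mass. \citet{mukherjee2021} identify TV-penalized transport with transport under a truncated cost, and \citet{ma2023} give its dual when the cost is a metric. Closest to our route, \citet{wang2024} relate the mass-constrained and penalized problems to obtain a dual with attainment, for the metric cost on a compact space. \citet{ncg2022} treat $\sd^p$ on compact spaces by mass addition and Sion's minimax theorem. Convexity in a scalar budget similarly drives the short duality proof of \citet{zhang2025} for distributionally robust optimization. Our argument uses only one easy inequality between the partial and truncated problems, and it covers general costs on noncompact spaces.

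\section{Preliminaries}
\label{sec:prelims}

Throughout, $(\cX,\sd)$ is complete and separable and $1\le p<\infty$. We write $\cP(\cX)$ for the Borel probability measures and $C_b(\cX)$ for the bounded continuous functions, and set $\osc\varphi:=\sup\varphi-\inf\varphi$. For finite positive measures, $|\alpha|$ is the total mass, $\alpha\le\beta$ is meant setwise, and $\alpha\wedge\beta$ is the measure whose density is the minimum of the two densities. Thus $\|\mu-\nu\|_\tv=1-|\mu\wedge\nu|$ on $\cP(\cX)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

\subsection{(Partial) Optimal Transport}

A \emph{plan} is a finite positive measure $\pi$ on $\cX^2$, with marginals $\pi_1,\pi_2$. For $0\le\alpha\le\pi_1$, its \emph{restriction to $\alpha$} is
\[
\pi[\alpha](\mathrm{d}x,\mathrm{d}y):=\frac{\mathrm{d}\alpha}{\mathrm{d}\pi_1}(x)\,\pi(\mathrm{d}x,\mathrm{d}y).
\]
This plan has first marginal $\alpha$ and satisfies $\pi[\alpha]\le\pi$.

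A \emph{cost} is a function $c=h\circ\sd$, where $h:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing with $h(0)=0$. (NCG take $h$ strictly increasing.) For measures of equal mass, $\OT_c(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\dd\pi$. For $\mu,\nu\in\cP(\cX)$ and $\eps\ge0$, let
\[
\OT_c^\eps(\mu,\nu):=\inf_{\pi\in\Pi_\eps(\mu,\nu)}\int c\dd\pi,
\qquad
\Pi_\eps(\mu,\nu):=\{\pi:\ \pi_1\le\mu,\ \pi_2\le\nu,\ |\pi|\ge1-\eps\},
\]
and put $\RWp:=(\OT^\eps_{\sd^p})^{1/p}$. For $\eps\le1$, NCG require $|\pi|=1-\eps$. The value is the same, since a plan can be scaled down. Grouping plans by their marginals gives
\begin{equation}
\label{eq:removal}
\OT_c^\eps(\mu,\nu)=\inf\bigl\{\OT_c(\mu_-,\nu_-):\ \mu_-\le\mu,\ \nu_-\le\nu,\ |\mu_-|=|\nu_-|\ge1-\eps\bigr\}.
\end{equation}

The $c$-transform of a bounded function $\psi$ is $\psi^c(x):=\inf_y\,[c(x,y)-\psi(y)]$. It is upper semicontinuous, hence Borel, and
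\begin{equation}
\label{eq:transform}
-\sup\psi\le\psi^c\le-\psi,\qquad \psi^{cc}\ge\psi,\qquad \psi^{ccc}=\psi^c.
\end{equation}
The inequalities are immediate from the definition. The identity follows from $\psi^{cc}\ge\psi$ because the transform reverses order.

We use three classical results (see \citealp{villani2003}, Theorems~1.3 and~7.3). Optimal couplings for $\Wp$ exist. The distance $\Wp$, with values in $[0,\infty]$, satisfies the triangle inequality. Finally, for a bounded cost $b$ and $\mu,\nu\in\cP(\cX)$, Kantorovich duality states that
\begin{equation}
\label{eq:kantorovich}
\OT_b(\mu,\nu)=\sup_{\psi\in C_b(\cX)}\int\psi^b\dd\mu+\int\psi\dd\nu.
\end{equation}
Only Theorem~\ref{thm:dual} requires \eqref{eq:kantorovich}.

\subsection{Minimum Distance Estimation}

Given $\cG\subseteq\cP(\cX)$ and $\delta\ge0$, let $\sT^\delta$ be any estimator with values in $\cG$ such that
\[
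\RWp\bigl(\tilde\mu,\sT^\delta(\tilde\mu)\bigr)\le\inf_{\nu\in\cG}\RWp(\tilde\mu,\nu)+\delta.
\]
As in NCG, estimators applied to random data are taken to be measurable. For $0\le\eta<1$, a law $\mu$ is \emph{$(\rho,\eta)$-resilient} if $\Wp(\mu,\mu')\le\rho$ for every probability measure $\mu'\le\mu/(1-\eta)$. The set of such laws is denoted by $\cW_p(\rho,\eta)$.

\section{Structure of POT}
\label{sec:structure}

We begin with duality, which is logically independent of the risk bounds. The proof is in Section~\ref{prf:structure}.

\begin{theorem}[Dual form]
\label{thm:dual}
For every cost $c$, all $\mu,\nu\in\cP(\cX)$, and $0<\eps\le1$,
\begin{align*}
\OT_c^\eps(\mu,\nu)
&=\max_{\varphi\in C_b(\cX)}\int\varphi\dd\mu+\int\varphi^c\dd\nu-2\eps\|\varphi\|_\infty\\
&=\max_{\varphi\in C_b(\cX)}\int\varphi\dd\mu+\int\varphi^c\dd\nu-\eps\osc\varphi,
\end{align*}
and both problems have a maximizer with $\varphi=\varphi^{cc}$. For any maximizer $\varphi$ of either problem and any minimizer $(\mu_-,\nu_-)$ of \eqref{eq:removal},
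\[
\supp(\mu-\mu_-)\subseteq\argmax\varphi,\qquad \supp(\nu-\nu_-)\subseteq\argmin\varphi.
\]
\end{theorem}

The proof identifies a maximizer. If $-\lambda$ is a subgradient of $t\mapsto\OT_c^t(\mu,\nu)$ at $\eps$, then $\lambda$ is the marginal price of transporting more mass. Capping the cost at $\lambda$ produces a Kantorovich potential of oscillation at most $\lambda$, and this potential is optimal.

\section{Robust Estimation under $\Wp$}
\label{sec:robust}

We now state the statistical results, which are proved in Section~\ref{prf:robust}.

\paragraph{Error and risk.}
An \emph{$\eps$-adversary} maps i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and independent randomness measurably to $\tilde X_1,\dots,\tilde X_n$, with $\tilde X_i\ne X_i$ for at most $\eps n$ indices. For a possibly randomized estimator $\sT$, let $R_{p,n}(\sT,\mu,\eps)$ be the supremum of $\E[\Wp(\sT(\tilde\mu_n),\mu)]$ over these adversaries. The finite-sample and population-limit minimax risks are
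\[
R_{p,n}(\cG,\eps):=\inf_{\sT}\sup_{\mu\in\cG}R_{p,n}(\sT,\mu,\eps),
\qquad
R_{p,\infty}(\cG,\eps):=\inf_{\sT}\sup_{\substack{\mu\in\cG,\ \tilde\mu\in\cP(\cX)\\ \|\tilde\mu-\mu\|_\tv\le\eps}}\Wp\bigl(\sT(\tilde\mu),\mu\bigr),
\]
where the second infimum is over maps $\sT:\cP(\cX)\to\cP(\cX)$.

\paragraph{The estimator.}
One deterministic inequality describes MDE in both regimes.

\begin{proposition}[Error of MDE]
\label{prop:error}
Let $0\le\eps<1/2$ and $\mu\in\cG\subseteq\cW_p(\rho,2\eps)$. For all $\hat\mu,\tilde\mu\in\cP(\cX)$ with $\|\hat\mu-\tilde\mu\|_\tv\le\eps$,
\[
\Wp\bigl(\sT^\delta(\tilde\mu),\mu\bigr)\le2\rho+\frac{2\Wp(\hat\mu,\mu)+\delta}{(1-2\eps)^{1/p}}.
\]
\end{proposition}

\subsection{Population-Limit Guarantees and Resilience}

Taking $\hat\mu=\mu$ and $\delta=0$ bounds the population-limit risk by $2\rho$. This gives sharp rates for three standard families. For $\sigma>0$, let $\cG_q(\sigma)$ consist of the laws with $\E[\sd(X,x_0)^q]\le\sigma^q$ for some $x_0\in\cX$. On $\R^d$, let $\cG_{\mathrm{cov}}(\sigma)$ consist of those with covariance at most $\sigma^2I_d$, and $\cG_{\mathrm{subG}}(\sigma)$ of those with $\E\exp(\langle\theta,X-\E X\rangle^2/\sigma^2)\le2$ for every unit vector $\theta$.

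\begin{theorem}[Population-limit minimax risk]
\label{thm:population}
For $0<\eps\le0.49$,
\[
R_{p,\infty}(\cG,\eps)\asymp
\begin{cases}
\sigma\eps^{1/p-1/q}, & \cG=\cG_q(\sigma),\ q\ge p,\\[2pt]
\sigma\sqrt{d+p+\log(1/\eps)}\;\eps^{1/p}, & \cG=\cG_{\mathrm{subG}}(\sigma),\\[2pt]
\sigma\sqrt d\;\eps^{1/p-1/2}, & \cG=\cG_{\mathrm{cov}}(\sigma),\ p\le2,
\end{cases}
\]
where the first lower bound assumes that $\sd(x,y)=\sigma\eps^{-1/q}$ for some $x,y\in\cX$. Both $\sT^0$ and TV projection onto $\cG$ attain these rates.
\end{theorem}

\subsection{Finite-Sample Guarantees}

The following is the main theorem.

\begin{theorem}[Finite-sample minimax risk]
\label{thm:finite}
Let $0\le\eps<1/2$ and $n\ge1$. Every $\cG\subseteq\cP(\cX)$ satisfies
\begin{equation}
\label{eq:lower}
R_{p,n}(\cG,\eps)\ge\max\bigl\{\tfrac14R_{p,\infty}(\cG,\eps/4),\ R_{p,n}(\cG,0)\bigr\}.
\end{equation}
If $\mu\in\cG\subseteq\cW_p(\rho,2\eps)$, then
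\begin{equation}
\label{eq:upper}
R_{p,n}(\sT^\delta,\mu,\eps)\le2\rho+\frac{2\,\E[\Wp(\hat\mu_n,\mu)]+\delta}{(1-2\eps)^{1/p}}.
\end{equation}
In particular, for such $\cG$ and $\eps\le0.49$,
\[
R_{p,\infty}(\cG,\eps/4)+R_{p,n}(\cG,0)\ \lesssim\ R_{p,n}(\cG,\eps)\ \lesssim\ \rho+\sup_{\mu\in\cG}\E[\Wp(\hat\mu_n,\mu)].
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
For $\eps\le0.49$ we have $(1-2\eps)^{-1/p}\le50$, so \eqref{eq:upper} gives NCG's bound $O(\rho+\delta+\E[\Wp(\hat\mu_n,\mu)])$ uniformly in $p$. The constant $1/4$ in \eqref{eq:lower} replaces the $1/8$ in their proof.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:structure}}
\label{prf:structure}

We need attainment in \eqref{eq:kantorovich}. This is classical \citep[Theorem~5.10]{villani2009}, and we include the usual argument for completeness.

\begin{fact}
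\label{fact:attain}
If $b$ is a cost with $b\le\lambda<\infty$, then $b$-transforms of bounded functions are continuous, and \eqref{eq:kantorovich} has a maximizer $\psi$ with values in $[0,\lambda]$.
\end{fact}

\begin{proof}
Write $b=g\circ\sd$. Being bounded, monotone, and continuous, $g$ is uniformly continuous, with modulus $\omega\le\lambda$. Every $b$-transform inherits this modulus. By \eqref{eq:transform}, a maximizing sequence $\psi_k$ may be replaced by $\psi_k^{bb}$, and then shifted by constants to take values in $[0,\lambda]$. Since $\cX$ is separable, Arzel\`a--Ascoli gives a subsequence converging pointwise to a continuous $\psi$. Along it $\limsup_k\psi_k^b\le\psi^b$, so $\psi$ is a maximizer by Fatou's lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:dual}}

Let $\sJ(\varphi):=\int\varphi\dd\mu+\int\varphi^c\dd\nu-\eps\osc\varphi$. Adding a constant to $\varphi$ affects neither $\sJ$ nor the property $\varphi=\varphi^{cc}$. Also $\osc\varphi\le2\|\varphi\|_\infty$, with equality after a suitable shift. It therefore suffices to prove the assertions about $\sJ$.

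\paragraph{Weak duality.}
Take $\varphi\in C_b(\cX)$ and $(\mu_-,\nu_-)$ feasible in \eqref{eq:removal}. The remainders $\alpha=\mu-\mu_-$ and $\beta=\nu-\nu_-$ have the same mass, which is at most $\eps$. Since $\varphi(x)+\varphi^c(y)\le c(x,y)$ and $\varphi^c\le-\varphi$,
\[
\int\varphi\dd\mu+\int\varphi^c\dd\nu\le\OT_c(\mu_-,\nu_-)+\int\varphi\dd\alpha-\int\varphi\dd\beta.
\]
Subtracting $\eps\osc\varphi\ge|\alpha|\sup\varphi-|\beta|\inf\varphi$ gives
\begin{equation}
\label{eq:slack}
\sJ(\varphi)\le\OT_c(\mu_-,\nu_-)-\int(\sup\varphi-\varphi)\dd\alpha-\int(\varphi-\inf\varphi)\dd\beta.
\end{equation}
In particular, $\sJ(\varphi)\le\OT_c^\eps(\mu,\nu)$.

\paragraph{Strong duality and existence of maximizers.}
The function $f(t):=\OT_c^t(\mu,\nu)$ on $[0,\infty)$ is nonincreasing, and it is convex because plans can be mixed. It is finite for $t>0$, as one sees by restricting $\mu\otimes\nu$ to $\{c\le r\}$ for large $r$. Hence it has a supporting line at $\eps$: for some $\lambda\in[0,\infty)$,
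\[
f(t)+\lambda t\ge f(\eps)+\lambda\eps\qquad\text{for all }t\ge0.
\]
Set $b:=\min\{c,\lambda\}$. Given $\pi\in\Pi(\mu,\nu)$, let $t=\pi(c>\lambda)$. The part of $\pi$ on $\{c\le\lambda\}$ belongs to $\Pi_t(\mu,\nu)$, so $\int b\dd\pi\ge f(t)+\lambda t$. Therefore
\begin{equation}
\label{eq:truncate}
\OT_b(\mu,\nu)\ge f(\eps)+\lambda\eps.
\end{equation}
Take $\psi$ from Fact~\ref{fact:attain} and put $\varphi:=\psi^b\in C_b(\cX)$. By \eqref{eq:transform}, $-\lambda\le\psi^c\le0$, and so
\[
\varphi=\min\{\psi^c,\ \lambda-\sup\psi\}=\psi^c.
\]
Thus $\osc\varphi\le\lambda$, $\varphi^c\ge\psi$, and $\varphi^{cc}=\varphi$. Together with \eqref{eq:truncate}, this yields
\[
\sJ(\varphi)\ge\int\psi^b\dd\mu+\int\psi\dd\nu-\lambda\eps=\OT_b(\mu,\nu)-\lambda\eps\ge\OT_c^\eps(\mu,\nu).
\]

\paragraph{Structure of maximizers.}
If $\varphi$ and $(\mu_-,\nu_-)$ are optimal, then $\sJ(\varphi)=\OT_c(\mu_-,\nu_-)$, so both integrals in \eqref{eq:slack} are zero. Their integrands are continuous and nonnegative, and hence vanish on $\supp\alpha$ and $\supp\beta$, respectively.\qed

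\subsection{Proofs for Section~\ref{sec:robust}}
\label{prf:robust}

\subsubsection{Proof of Proposition~\ref{prop:error}}
\label{prf:error}

Write $\nu=\sT^\delta(\tilde\mu)$ and $\Delta=\Wp(\hat\mu,\mu)$, and let $\gamma\in\Pi(\hat\mu,\mu)$ be optimal. The uncorrupted part $\kappa=\hat\mu\wedge\tilde\mu$ has mass at least $1-\eps$, so $\gamma[\kappa]\in\Pi_\eps(\tilde\mu,\mu)$. Since $\mu\in\cG$,
\begin{equation}
\label{eq:fit}
\RWp(\tilde\mu,\nu)\le\RWp(\tilde\mu,\mu)+\delta\le\Delta+\delta.
\end{equation}
Take any $\pi\in\Pi_\eps(\tilde\mu,\nu)$ and set $\alpha=\kappa\wedge\pi_1$. Both $\kappa$ and $\pi_1$ lie below $\tilde\mu$, so $\alpha\ge\kappa+\pi_1-\tilde\mu$, and $m:=|\alpha|\ge1-2\eps$. The probability measures $\gamma[\alpha]/m$ and $\pi[\alpha]/m$ couple $\alpha/m$ with some $\mu'\le\mu/m$ and $\nu'\le\nu/m$, respectively. As $\mu$ and $\nu$ are $(\rho,2\eps)$-resilient,
\begin{align*}
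\Wp(\mu,\nu)&\le\Wp(\mu,\mu')+\Wp(\mu',\alpha/m)+\Wp(\alpha/m,\nu')+\Wp(\nu',\nu)\\
&\le2\rho+(1-2\eps)^{-1/p}\bigl(\Delta+\|\sd\|_{L^p(\pi)}\bigr).
\end{align*}
Take the infimum over $\pi$ and apply \eqref{eq:fit}.\qed

\subsubsection{Proof of Theorem~\ref{thm:population}}

\paragraph{Upper bounds.}
A TV projection $\nu$ of $\tilde\mu$ onto $\cG$ satisfies $\|\tilde\mu-\nu\|_\tv\le\eps$. Leaving $\tilde\mu\wedge\nu$ in place shows that $\RWp(\tilde\mu,\nu)=0$, so $\nu$ is a valid choice of $\sT^0(\tilde\mu)$. By Proposition~\ref{prop:error} with $\hat\mu=\mu$, it remains to bound $\rho$.

Let $\mu\in\cG_q(\sigma)$ with center $x_0$, let $\eta=2\eps\le0.98$, and take a probability measure $\mu'\le\mu/(1-\eta)$. Then $\mu=(1-\eta)\mu'+\eta\beta$ for a probability measure $\beta\le\mu/\eta$. Leave $(1-\eta)\mu'$ in place, route the rest through $x_0$, and use $p\le q$:
\[
\Wp(\mu,\mu')\le\eta^{\frac1p}\bigl(\mathsf{W}_q(\beta,\delta_{x_0})+\mathsf{W}_q(\delta_{x_0},\mu')\bigr)
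\le\sigma\eta^{\frac1p}\bigl(\eta^{-\frac1q}+(1-\eta)^{-\frac1q}\bigr)\lesssim\sigma\eps^{\frac1p-\frac1q}.
\]
This settles $\cG_q(\sigma)$, and also $\cG_{\mathrm{cov}}(\sigma)\subseteq\cG_2(\sigma\sqrt d)$.

For $X\sim\mu\in\cG_{\mathrm{subG}}(\sigma)$, take a $\frac12$-net $N$ of the unit sphere with at most $5^d$ points \citep[Corollary~4.2.13]{vershynin2018}. Since $\|v\|\le2\max_{\theta\in N}\langle\theta,v\rangle$, the variable $V=\|X-\E X\|^2/(4\sigma^2)$ satisfies $\E e^V\le2\cdot5^d\le e^{3d}$. Hence $\PP(V>3d+t)\le e^{-t}$, which gives $\|V\|_{L^q}\le3d+q$ and $\mu\in\cG_q(2\sigma\sqrt{3d+q})$ for all $q\ge1$. Choose $q=p+\log(1/\eps)$, so that $\eps^{-1/q}\le e$.

\paragraph{Lower bounds.}
Suppose that $\cG$ contains $\delta_x$ and $(1-\eps)\delta_x+\eps\beta$. Either law can produce the observation $\delta_x$, so the triangle inequality gives
\[
R_{p,\infty}(\cG,\eps)\ge\tfrac12\eps^{1/p}\,\Wp(\delta_x,\beta).
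\]
For $\cG_q(\sigma)$, take $\beta=\delta_y$. On $\R^d$, take $x=0$ and recall that $(\E\|Z\|^p)^{1/p}\asymp\sqrt{d+p}$ for $Z\sim\mathcal N(0,I_d)$. For $\cG_{\mathrm{cov}}(\sigma)$, use $\beta=\mathcal N(0,\sigma^2I_d/\eps)$. For $\cG_{\mathrm{subG}}(\sigma)$, use the better of $\beta=\mathcal N(0,\sigma^2I_d/4)$ and the uniform law on $\pm\sigma\sqrt{\log(1/\eps)}\,e_1$. These two mixtures are centered, with exponential moments at most $\sqrt2$ and $2-\eps$, so both belong to the family.\qed

\subsubsection{Proof of Theorem~\ref{thm:finite}}
\label{prf:finite}

For \eqref{eq:upper}, apply Proposition~\ref{prop:error} to $(\hat\mu_n,\tilde\mu_n)$ and take expectations. Letting $\delta\downarrow0$ gives the upper bound on the minimax risk.

For \eqref{eq:lower}, the adversary may do nothing, so $R_{p,n}(\cG,\eps)\ge R_{p,n}(\cG,0)$. Next, in the population limit one may return any member of $\cG$ within TV distance $\eps/4$ of the observation. Hence
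\begin{equation}
\label{eq:pairs}
R_{p,\infty}(\cG,\eps/4)\le\sup\bigl\{\Wp(\mu,\nu):\ \mu,\nu\in\cG,\ \|\mu-\nu\|_\tv\le\eps/2\bigr\}.
\end{equation}
Fix such a pair. Given $X\sim\mu^{\otimes n}$, the adversary uses a maximal coupling in each coordinate to draw $Y\sim\nu^{\otimes n}$ with $\PP(X_i\ne Y_i)\le\eps/2$. By Markov's inequality, the event $E$ that $X$ and $Y$ differ in at most $\eps n$ coordinates has probability at least $1/2$. The adversary outputs $\tilde X=Y$ on $E$ and $\tilde X=X$ otherwise. Any estimator $\sT$, run on $\tilde X$ and on $Y$ with the same internal randomness, satisfies
\[
\Wp(\mu,\nu)\,\mathbf 1_E\le\Wp\bigl(\sT(\tilde X),\mu\bigr)+\Wp\bigl(\sT(Y),\nu\bigr).
\]
Here $\tilde X$ is an $\eps$-corrupted sample from $\mu$ and $Y$ is a clean sample from $\nu$. Taking expectations and then the infimum over $\sT$ gives $\frac12\Wp(\mu,\nu)\le2R_{p,n}(\cG,\eps)$. With \eqref{eq:pairs}, this proves \eqref{eq:lower}.\qed

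\section{Concluding Remarks}

The guarantees for MDE under $\RWp$ need only one operation on partial plans, namely restriction to a smaller first marginal. The penalized dual is the classical dual for a cost capped at the marginal price of transport. Neither result depends on the mass-addition or TV formulations of POT. As in NCG, the sampling terms in Theorem~\ref{thm:finite} match only when the empirical measure is rate-optimal on clean data, and our proof does not close this gap.

\end{document}
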